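# Euler and Transversality Conditions without Concavity in the State: One Dimension versus Several

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether noise can replace concavity in the state when optimality is characterized by an Euler equation and a transversality condition. The problems are discounted, in continuous time, and have additive Brownian noise. The reward is smooth, has bounded derivatives in the state, and is strongly concave in the action. Plans may depend on the whole history. With one endogenous state variable, the two conditions characterize optimality at every discount rate. With several, they can hold for a continuum of non-optimal plans. For a periodic profit function and a quadratic adjustment cost, they characterize optimality at every discount rate if and only if a rotation splits the problem into one-dimensional problems. Otherwise they fail to do so at every sufficiently small rate.

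## 1 Introduction

Karatzas and Sudderth (2010), henceforth K&S, compare two descriptions of an optimal plan. The first, due to Dubins and Savage (1965), says that the plan is thrifty and equalizing. It needs no concavity, but it involves the unknown value function. The second consists of an Euler equation and a transversality condition. It involves only the plan and the data, but its sufficiency rests on concavity. The link between them is the envelope equation, which Theorem 8 of K&S assumes in passing from the Euler equation to thriftiness. We study when this link holds without concavity in the state.

In deterministic problems it can fail already in one dimension, as Skiba (1978) showed. Noise gives reason for hope. On a finite horizon, nondegenerate noise makes the solution of the first-order conditions unique (Ma, Protter and Yong, 1994; Delarue, 2002). Brownian shocks also remove multiple equilibria from the one-dimensional model of Frankel and Pauzner (2000). On an infinite horizon, however, the general sufficiency and uniqueness theorems that we know assume concavity, monotonicity or heavy discounting; see Peng and Shi (2000), Haadem, Øksendal and Proske (2013), and Maslowski and Veverka (2014).

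The basic example is to maximize

$$\mathbb E\int_0^\infty e^{-\rho t}\Big(g(X_t)-\tfrac12|y_t|^2\Big)dt,\qquad dX_t=y_t\,dt+dW_t\ \text{ in }\mathbb R^l, \tag{1.1}$$

where $g$ is smooth and bounded together with its derivatives. Here the Euler and transversality conditions together say that investment equals expected discounted marginal profit:

$$y_t=\mathbb E\Big[\int_t^\infty e^{-\rho(u-t)}Dg(X_u)\,du\ \Big|\ \mathcal F_t\Big]. \tag{1.2}$$

We prove that for $l=1$ the optimal plan is the only solution of (1.2), whatever $g$ and $\rho$ may be. For periodic $g$ in any dimension we prove a dichotomy. If $g$ is a sum of functions of orthogonal coordinates, the same uniqueness holds. If it is not, then for all small $\rho$ every initial action near the optimal one begins a bounded solution of (1.2). Thus the finite-horizon uniqueness theorem has no infinite-horizon counterpart even for $g(x)=\cos x_1+\cos(x_1+x_2)$.

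Several ingredients have precedents. Squeezing a solution between two extreme ones is the method of Frankel and Pauzner. The growth rate in Section 4 is a moment Lyapunov exponent (Arnold, 1984). Barthélemy and Marx (2019) use such a rate to decide determinacy in linear regime-switching models, and Protasov (1997) studies norms adapted to it. The role of irreducibility in Section 5 recalls Furstenberg (1963), and the corrector used there comes from homogenization (Bensoussan, Lions and Papanicolaou, 1978). For the different question of dropping transversality in a concave one-sector model, see Mitra and Roy (2017).

Section 2 sets out the model, and Section 3 treats one endogenous variable. Section 4 gives a criterion for the existence of non-optimal solutions near the optimal one. Section 5 applies it to periodic problems. Two standard facts about the Bellman equation are proved in an Appendix.

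## 2 Thrifty plans and Euler plans

A state $s=(x,z)\in\mathbb R^l\times\mathbb R^k$ has an endogenous part $x$ and an exogenous part $z$; we allow $k=0$. The process $S_t=(X_t,Z_t)$ starts at $s$ and obeys

$$dX_t=y_t\,dt+dW_t,\qquad dZ_t=\mu(Z_t)\,dt+dW'_t .$$

Fix a discount rate $\rho>0$. A *plan* $\pi$ at $s$ consists of a filtered probability space satisfying the usual conditions, a standard Brownian motion $(W,W')$ for its filtration, and a progressively measurable process $y$ with $\mathbb E\int_0^\infty e^{-\rho t}|y_t|^2dt<\infty$. The filtration may be larger than the Brownian one. We identify action processes that agree $dt\otimes d\mathbb P$-almost everywhere. The return of the plan is

$$R^\pi(s):=\mathbb E\int_0^\infty e^{-\rho t}F(S_t,y_t)\,dt .$$

The following assumptions hold throughout:

- (i) $\mu$ is smooth and bounded, together with all its derivatives.
- (ii) $F$ is smooth. The functions $F(s,0)$, $D_yF(s,0)$ and $D_sF(s,y)$ are bounded, as is each derivative of $F$ of order at least two.
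- (iii) $D^2_yF\le -c_0I$ for some $c_0>0$.

No concavity in $x$ is assumed. The letters $c,C$ denote positive constants that may change from line to line.

Define

$$H(s,p):=\max_y\,[F(s,y)+p\cdot y],\qquad K:=\rho^{-1}\sup|D_xF|,\qquad \mathcal A:=\tfrac12\Delta_s+\mu\cdot D_z .$$

The maximum is attained at the unique solution $y=\hat y(s,p)$ of $D_yF(s,y)=-p$. The function $\hat y(s,0)$ is bounded, and so is each derivative of $\hat y$ of positive order. Moreover $D_pH=\hat y$, $D_xH=D_xF(s,\hat y)$, and

$$H(s,p)-F(s,y)-p\cdot y\ \ge\ \tfrac12c_0\,|y-\hat y(s,p)|^2. \tag{2.1}$$

**Lemma 1.** *(a) The Bellman equation $\rho V=H(s,D_xV)+\mathcal AV$ has a smooth solution $V$ that is bounded together with all its derivatives, and $|D_xV|\le K$.*

*(b) For $T>0$ and $|\kappa|\le K$, the problem*

$$\partial_tU+H(s,D_xU)+\mathcal AU=\rho U,\qquad U(T,s)=\kappa\cdot x,$$

*has a smooth solution on $[0,T]\times\mathbb R^{l+k}$ whose $s$-derivatives of each positive order are bounded. With $C$ independent of $T$,*

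$$|U(t,s)-V(s)|\le C\,(1+|x|+T-t)\,e^{-\rho(T-t)}. \tag{2.2}$$

The proof is in the Appendix.

As in K&S, consider the process

$$M_t:=\int_0^te^{-\rho u}F(S_u,y_u)\,du+e^{-\rho t}V(S_t).$$

The plan is *thrifty* if $M$ is a martingale, and *equalizing* if $e^{-\rho t}\mathbb EV(S_t)\to0$. Since $V$ is bounded, every plan is equalizing. The *price process* of the plan is

$$p_t:=-D_yF(S_t,y_t),\qquad\text{so that}\qquad y_t=\hat y(S_t,p_t).$$

**Lemma 2.** *The function $V$ is the optimal return. A plan is optimal if and only if it is thrifty, and this happens if and only if it satisfies the envelope equation $p_t=D_xV(S_t)$ almost everywhere.*

*Proof.* By Itô's formula and the Bellman equation, $M$ is the sum of a martingale and

$$-\int_0^te^{-\rho u}\big[H(S_u,D_xV(S_u))-F(S_u,y_u)-y_u\cdot D_xV(S_u)\big]du .$$

By (2.1) the bracket is nonnegative, and it vanishes exactly when $y_u=\hat y(S_u,D_xV(S_u))$. This feedback is bounded and Lipschitz, so it defines a plan. Finally, $M_0=V(s)$ and $\mathbb EM_t\to R^\pi(s)$. $\square$

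**Definition 1.** A plan is an *Euler plan* if its price process has a right-continuous version satisfying

- the *Euler equation*: $\ e^{-\rho t}p_t+\int_0^te^{-\rho u}D_xF(S_u,y_u)\,du\ $ is a martingale;
- the *transversality condition*: $\ \liminf_{t\to\infty}e^{-\rho t}\,\mathbb E|p_t|=0$.

Let $U$ be either $V$ or a function from Lemma 1(b), and put $q=D_xU$. Define the bounded matrix function

$$B(t,s,\delta):=\int_0^1D_x\big[\hat y\big(s,q(t,s)+\theta\delta\big)\big]\,d\theta, \tag{2.3}$$

where the Jacobian is taken with $\delta$ held fixed.

**Lemma 3.** *(a) The prices of an Euler plan satisfy $|p_t|\le K$.*

*(b) Let a plan have bounded right-continuous prices, and put $\delta_t=p_t-q(t,S_t)$. On the time interval where $q$ is defined, the Euler equation holds if and only if*

$$d\delta_t=\big[\rho\,\delta_t-B(t,S_t,\delta_t)^{\top}\delta_t\big]dt+dN_t \tag{2.4}$$

*for some martingale $N$.*

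*(c) Every optimal plan is an Euler plan.*

*Proof.* (a) Use the martingale property between $t$ and $T$, and let $T\to\infty$ along a sequence on which $e^{-\rho T}\mathbb E|p_T|\to0$. This gives

$$p_t=\mathbb E\Big[\int_t^\infty e^{-\rho(u-t)}D_xF(S_u,y_u)\,du\ \Big|\ \mathcal F_t\Big].$$

(b) The Euler equation says that $p$ has drift $\rho p-(D_xH)(S,p)$. Differentiating the equation for $U$ gives $\partial_tq+\mathcal Aq=\rho q-D_x[H(s,q)]$. Hence $q(t,S_t)$ has drift $\rho q-D_x[H(s,q)]+(D_xq)\,y$. Since $y=D_pH(S,p)$ and $D_xq$ is symmetric, the difference of the two drifts is

$$\rho\delta-D_x\big[H(s,q+\delta)-H(s,q)\big]=\rho\delta-B^\top\delta .$$

(c) Take $U=V$. By Lemma 2 we have $\delta\equiv0$, which solves (2.4), and the prices are bounded. $\square$

**Remark 1.** *The form of the transversality condition.* An Euler plan has bounded prices and actions. It therefore also satisfies $e^{-\rho t}\mathbb E|X_t\cdot p_t|\to0$, the counterpart of the condition in K&S. Strengthening the transversality condition, even to boundedness of the prices, would exclude none of the non-optimal plans found below.

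## 3 One endogenous state variable

**Theorem 4.** *Let $l=1$, and let $k\ge0$ and $\rho>0$ be arbitrary. Under (i)–(iii), a plan is optimal if and only if it is an Euler plan.*

*Proof.* Necessity is Lemma 3(c). Conversely, take an Euler plan and fix $T>0$. Let $U^\pm$ be the functions of Lemma 1(b) for $\kappa=\pm K$, and let $q^\pm=D_xU^\pm$.

Apply Lemma 3(b) with $U=U^+$. The process $B_t=B(t,S_t,\delta_t)$ is bounded and scalar, so

$$\delta_t\exp\int_0^t(B_u-\rho)\,du$$

is a bounded martingale on $[0,T]$. Since $\delta_T=p_T-K\le0$, it follows that $\delta_t\le0$. Arguing in the same way with $U^-$, we obtain

$$q^-(t,S_t)\le p_t\le q^+(t,S_t)\quad\text{a.s.},\qquad 0\le t\le T .$$

This applies also to the optimal plan started from any $s$ at time $t$. Thus $q^-(t,s)\le D_xV(s)\le q^+(t,s)$ for all $s$.

Fix $t>0$ and put $w_T=q^+(t,\cdot)-q^-(t,\cdot)\ge0$. We have shown that

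$$|p_t-D_xV(S_t)|\le w_T(S_t)\quad\text{a.s., for all }T>t .$$

By (2.2), for every $r>0$ and every $z$,

$$\int_{-r}^rw_T(x,z)\,dx=\Big[(U^+-U^-)(t,x,z)\Big]_{x=-r}^{x=r}\le C(1+r+T-t)\,e^{-\rho(T-t)} .$$

So $w_T\to0$ in $L^1_{\rm loc}(\mathbb R^{1+k})$ as $T\to\infty$. The drift of $S$ is bounded, so by Girsanov's theorem $S_t$ has a density. Hence $w_T(S_t)\to0$ in probability. The envelope equation follows, and Lemma 2 completes the proof. $\square$

## 4 Euler plans near the optimal plan

From now on $k=0$, while $l$ is arbitrary. The defect in the envelope equation is $\delta_t=p_t-DV(X_t)$. Write

$$a(x,\delta):=\hat y\big(x,DV(x)+\delta\big),\qquad b(x):=a(x,0).$$

Thus $b$ is the *optimal drift*; it depends on $\rho$. Let $B(x,\delta)$ be the matrix (2.3) for $U=V$. Uniformly in $x$,

$$|a(x,\delta)-b(x)|+|B(x,\delta)-Db(x)|\le C|\delta| . \tag{4.1}$$

The next definitions make sense for any smooth vector field $b$ that is bounded together with its derivatives. Let $\xi^x_t$ solve $d\xi=b(\xi)\,dt+dW$ with $\xi_0=x$. Its Jacobian $J^x_t=D_x\xi^x_t$ solves $\dot J=Db(\xi)J$ with $J_0=I$. In particular, $|J_t^x|$ and $|(J^x_t)^{-1}|$ are at most $e^{Ct}$. Put

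$$n_t(x,v):=\mathbb E|J^x_tv|,\qquad m^-_t:=\inf_{x,\,|v|=1}n_t(x,v),\qquad m^+_t:=\sup_{x,\,|v|=1}n_t(x,v).$$

The Markov property gives

$$n_{t+u}(x,v)=\mathbb E\,n_t(\xi^x_u,J^x_uv). \tag{4.2}$$

Consequently $m^-$ is supermultiplicative and $m^+$ is submultiplicative. The limits

$$\lambda^\pm(b):=\lim_{t\to\infty}t^{-1}\log m^\pm_t$$

therefore exist, and $\lambda^-(b)\ge t^{-1}\log m^-_t$ for every $t>0$. The generator of the pair $(\xi_t,J_tv)$ is

$$\mathcal L:=b(x)\cdot D_x+(Db(x)v)\cdot D_v+\tfrac12\Delta_x .$$

**Lemma 5.** *Let $\lambda<\lambda^-(b)$. There is a function $\varphi(x,v)$, which is a norm in $v$ and is smooth for $v\ne0$, with these properties:*

*(a) $c|v|\le\varphi(x,v)\le C|v|$, and each derivative of $\varphi$ is bounded on $\{|v|=1\}$;*

*(b) $w\cdot D^2_v\varphi(x,v)\,w\ge c|w|^2$ whenever $|v|=1$ and $w\perp v$;*

*(c) $\mathcal L\varphi\ge\lambda\varphi$.*

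*If instead $\lambda>\lambda^+(b)$, the same holds with $\mathcal L\varphi\le\lambda\varphi$ in (c).*

*Proof.* Choose $T$ with $m^-_T\ge e^{\lambda T}$ in the first case, and with $m^+_T\le e^{\lambda T}$ in the second. Set

$$\varphi(x,v):=\int_0^Te^{-\lambda t}n_t(x,v)\,dt .$$

The noise is additive, so for $t\le T$ the $x$-derivatives of $\xi^x_t$ are bounded by deterministic constants. Also $|J^x_tv|\ge e^{-CT}|v|$. This proves smoothness and (a).

The second derivative of $v\mapsto|Jv|$ in the direction $w$ is $|Jv\wedge Jw|^2/|Jv|^3$. The bounds on $J$ and $J^{-1}$ now give (b).

Finally, (4.2) implies $\partial_tn_t=\mathcal Ln_t$. Hence $\mathcal L\varphi-\lambda\varphi=e^{-\lambda T}n_T(x,v)-|v|$, which has the required sign. $\square$

Let $\mathcal L^\delta$ be the operator obtained from $\mathcal L$ by replacing $b(x)$ with $a(x,\delta)$ and $Db(x)$ with $B(x,\delta)$. By (4.1), Lemma 5(a) and homogeneity in $v$,

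$$|\mathcal L^\delta\varphi-\mathcal L\varphi|\le C|\delta|\,\varphi. \tag{4.3}$$

**Theorem 6.** *Assume (i)–(iii) and $k=0$, and let $b$ be the optimal drift at the discount rate $\rho$.*

*(a) Suppose $\rho<\lambda^-(b)$. Then there are $\varepsilon,\gamma,C>0$ with the following property. For every state $x$ and every $\delta_0$ with $0<|\delta_0|<\varepsilon$, there is an Euler plan at $x$, adapted to $W$, with $p_0=DV(x)+\delta_0$ and*

$$0<|p_t-DV(X_t)|\le C|\delta_0|\,e^{-\gamma t}\qquad\text{for all }t\ge0 .$$

*None of these plans is optimal.*

*(b) Suppose $\rho>\lambda^+(b)$. Then there is $\varepsilon>0$ such that every Euler plan with $|p_t-DV(X_t)|\le\varepsilon$ for all $t$, almost surely, is optimal.*

*Proof.* (a) Choose $\lambda\in(\rho,\lambda^-(b))$, and take $\varphi$ from Lemma 5. We shall write the defect as $\delta_t=\Psi(X_t,\zeta_t)$, where $\zeta$ is a memory variable of finite variation and

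$$\Psi(x,\zeta):=|\zeta|\,D_v\varphi(x,\zeta),\qquad\zeta\ne0 .$$

Let $\|\delta\|_x:=\max\{\delta\cdot v:\varphi(x,v)\le1\}$ be the dual norm. It is equivalent to $|\delta|$, uniformly in $x$. The gradient of a norm has dual norm one, so $\|\Psi(x,\zeta)\|_x=|\zeta|$. The Lagrange condition for the maximum defining $\|\delta\|_x$ shows that every $\delta\ne0$ equals $\Psi(x,\zeta)$ for some $\zeta$.

Next,

$$D_\zeta\Psi\,w=\frac{\zeta\cdot w}{|\zeta|}\,D_v\varphi+|\zeta|\,D^2_v\varphi\,w .$$

By homogeneity, $\zeta\cdot D_v\varphi=\varphi$ and $D_v^2\varphi\,\zeta=0$. Therefore

$$\zeta\cdot\Psi=|\zeta|\,\varphi,\qquad \zeta\cdot D_\zeta\Psi\,w=\varphi\,\frac{\zeta\cdot w}{|\zeta|}. \tag{4.4}$$

The second identity bounds the component of $w$ along $\zeta$ by $C|D_\zeta\Psi\,w|$. Lemma 5(b) then bounds the orthogonal component in the same way. So $D_\zeta\Psi$ has a uniformly bounded inverse.

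Define

$$f(x,\zeta):=(D_\zeta\Psi)^{-1}\Big[\rho\Psi-B(x,\Psi)^\top\Psi-\big(a(x,\Psi)\cdot D_x\big)\Psi-\tfrac12\Delta_x\Psi\Big].$$

This function is smooth for $\zeta\neq0$, and $|f|\le C|\zeta|$ for $|\zeta|\le1$. Choose $\zeta_0$ with $\Psi(x,\zeta_0)=\delta_0$, and solve

$$dX_t=a\big(X_t,\Psi(X_t,\zeta_t)\big)dt+dW_t,\qquad d\zeta_t=f(X_t,\zeta_t)\,dt,\qquad X_0=x .$$

By Itô's formula, $\delta_t=\Psi(X_t,\zeta_t)$ satisfies (2.4) with $dN=D_x\Psi\,dW$, for as long as the solution exists.

Multiply the definition of $f$ by $D_\zeta\Psi$, take the inner product with $\zeta$, and use (4.4). The result is

$$\varphi\,\frac{d|\zeta_t|}{dt}=|\zeta_t|\,\big(\rho\varphi-\mathcal L^{\delta_t}\varphi\big),$$

where $\varphi$ and its derivatives are evaluated at $(X_t,\zeta_t)$. By (4.3) and Lemma 5(c),

$$\frac{d|\zeta_t|}{dt}\le\big(\rho-\lambda+C|\zeta_t|\big)\,|\zeta_t| .$$

Put $\gamma=(\lambda-\rho)/2$, and choose $\varepsilon_0\le1$ with $C\varepsilon_0\le\gamma$. If $|\zeta_0|\le\varepsilon_0$, then

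$$e^{-Ct}|\zeta_0|\le|\zeta_t|\le e^{-\gamma t}|\zeta_0|. \tag{4.5}$$

In particular, the solution exists for all time.

The plan $y_t=a(X_t,\delta_t)$ has the bounded price process $DV(X_t)+\delta_t$. It is an Euler plan by Lemma 3(b). Since $\delta_t$ never vanishes, Lemma 2 shows that it is not optimal.

(b) Choose $\lambda\in(\lambda^+(b),\rho)$, and take $\varphi$ from the second case of Lemma 5. Fix a time $u$ and a vector $v\neq0$. For $t\ge u$, solve $\dot v_t=B(X_t,\delta_t)v_t$ with $v_u=v$.

By (2.4), $e^{-\rho t}\delta_t\cdot v_t$ is a local martingale. It is bounded on finite intervals, and so is a martingale. By (4.3), the drift of $\varphi(X_t,v_t)$ is at most $(\lambda+C\varepsilon)\varphi(X_t,v_t)$. Hence

$$|\delta_u\cdot v|\le\varepsilon\,e^{-\rho(t-u)}\,\mathbb E\big[\,|v_t|\ \big|\ \mathcal F_u\big]\le C\varepsilon\,e^{(\lambda+C\varepsilon-\rho)(t-u)}|v| .$$

For small $\varepsilon$, the right side tends to zero as $t\to\infty$. Thus $\delta_u=0$, and Lemma 2 applies. $\square$

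**Remark 2.** *Permanent losses.* The defect in part (a) dies out, but it can also be made to persist. Enlarge the filtration so that independent fair signs $\sigma_n$, independent of $W$, are revealed at the times $n=1,2,\dots$. Fix $w\ne0$ with $\|w\|_x\le(1-e^{-\gamma})\varepsilon_0$ for all $x$. At time $n$, add $\sigma_nw$ to the defect and restart the construction; a zero defect stays zero until the next jump.

The jumps are martingale increments, and (4.5) keeps $\|\delta_t\|_{X_t}\le\varepsilon_0$. So this is again an Euler plan. With probability at least $1/2$ we have $|\delta_n|\ge|w|$. By (4.5) and (2.1), the expected undiscounted loss from lack of thrift on $[n,n+1]$ is then bounded below by a positive constant independent of $n$.

## 5 Periodic problems

Here "periodic" means invariant under translation by a lattice of full rank in $\mathbb R^l$.

**Definition 2.** A vector field $b$ is *irreducible* if no subspace other than $\{0\}$ and $\mathbb R^l$ is invariant under all the matrices $Db(x)$, $x\in\mathbb R^l$.

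**Lemma 7.** *Let $b$ be smooth, periodic and irreducible. Let $N(x,v)$ be continuous, a seminorm in $v$ for each $x$, and not identically zero. Then*

$$\int_0^1\mathbb E\,N(\xi^x_t,J^x_tv)\,dt>0\qquad\text{for all }x\text{ and all }v\ne0 .$$

*Proof.* Choose $x^*$ such that the kernel $E^*$ of $N(x^*,\cdot)$ is a proper subspace. For a path $\omega$, let $J_t[\omega]$ solve $\dot J=Db(\omega_t)J$ with $J_0=I$.

Suppose the integral vanishes. By Girsanov's theorem, the law of $\xi^x$ has full support among the continuous paths on $[0,1]$ that start at $x$. Hence $N(\omega_t,J_t[\omega]v)=0$ for every such path and every $t\le1$.

A step function on $[0,t]$ is a bounded, almost everywhere limit of continuous paths from $x$ to $x^*$. The corresponding matrices $J_t$ converge. It follows that

$$e^{t_nDb(x_n)}\cdots e^{t_1Db(x_1)}\,v\in E^*\qquad\text{whenever }t_i\ge0,\ \sum t_i<1 .$$

Let $E\subseteq E^*$ be the span of these vectors; it contains $v$. Appending a factor $e^{uDb(x')}$ and differentiating at $u=0$ shows that $E$ is invariant under every $Db(x')$. This contradicts irreducibility. $\square$

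The next theorem shows that the two cases of Theorem 6 meet at a single rate when the optimal drift is periodic and irreducible. It also shows that this rate is positive in every dimension above one.

**Theorem 8.** *If $b$ is smooth, periodic and irreducible, then $\lambda^-(b)=\lambda^+(b)$. If also $l\ge2$, the common value is strictly positive.*

*Proof.* We begin with positivity. Let $\bar b$ be the mean of $b$ under the invariant probability of $\xi$ on the torus. By the Fredholm alternative, there is a smooth periodic $\chi:\mathbb R^l\to\mathbb R^l$ with

$$\big(\tfrac12\Delta+b\cdot D\big)\chi=\bar b-b .$$

Put $h(x)=x+\chi(x)$, so that $(\tfrac12\Delta+b\cdot D)h=\bar b$. Differentiating in the direction $v$ gives $\mathcal L(Dh(x)v)=0$. Hence

$$Y_t:=Dh(\xi^x_t)\,J^x_tv$$

is an $\mathbb R^l$-valued martingale.

The Lebesgue average of $Dh$ over the torus is the identity. So for each $e\ne0$, the function $N(x,v)=|e\cdot Dh(x)v|$ is not identically zero. Let $v\neq0$. Since $\mathbb E|e\cdot Y_t|$ is nondecreasing in $t$, Lemma 7 gives $\mathbb E|e\cdot Y_1|>0$.

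As $l\ge2$, the vector $Y_1$ is therefore not concentrated on a line through the origin. The triangle inequality is then strict:

$$\mathbb E|Y_1|>|\mathbb EY_1|=|Y_0| .$$

Write $\psi(x,v)=|Dh(x)v|$. By continuity, periodicity and homogeneity, there are $\eta,\eta'>0$ such that

$$\mathbb E\,\psi(\xi^x_1,J^x_1v)\ \ge\ \psi(x,v)+\eta|v|\ \ge\ (1+\eta')\,\psi(x,v)$$

for all $x$ and $v$. Iterating, we obtain

$$C\,n_j(x,v)\ \ge\ \mathbb E\,\psi(\xi^x_j,J^x_jv)\ \ge\ \eta\,(1+\eta')^{j-1}|v|,\qquad j=1,2,\dots$$

Thus $\lambda^-(b)>0$.

To prove that the two rates agree, put $N_t:=n_{t+1}/m^+_t$. Each $N_t$ is a norm in $v$, and

$$e^{-C}\le\sup_{x,\,|v|=1}N_t(x,v)\le e^{C}.$$

In particular, the family is uniformly Lipschitz in $v$.

It is uniformly Lipschitz in $x$ as well. Indeed, for $|w|\le1$ consider the path

$$\omega_u=\xi^x_u+(1-u)w,\qquad 0\le u\le1 .$$

It starts at $x+w$, ends at $\xi^x_1$, and has drift $b(\omega_u)+O(|w|)$. By Girsanov's theorem, its law is within $C|w|$ of the law of $\xi^{x+w}$ in total variation. Also $|J_1[\omega]-J^x_1|\le C|w|$. From (4.2) with $u=1$ we conclude that

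$$|n_{t+1}(x+w,v)-n_{t+1}(x,v)|\le C|w|\,m^+_t\qquad\text{for }|v|=1 .$$

By the Arzelà–Ascoli theorem, the closure of $\{N_t\}$ is a compact set of continuous functions on the product of the torus and the unit sphere. Each member satisfies the hypotheses of Lemma 7. The integral in that lemma is continuous in $(N,x,v)$, so it is at least some $c>0$ for all these $N$, all $x$ and all $|v|=1$. For $N=N_t$, this and (4.2) give

$$c\,m^+_t\ \le\ \int_0^1n_{t+1+u}(x,v)\,du\ \le\ e^{2C}n_t(x,v).$$

So the ratio $m^+_t/m^-_t$ is bounded, and $\lambda^-(b)=\lambda^+(b)$. $\square$

We now let the discount rate vary, writing $V_\rho$ and $b_\rho$ for the value and the optimal drift.

**Lemma 9.** *Let $F$ be periodic in $x$. Up to an additive constant, there is exactly one smooth periodic function $V_0$ for which*

$$\tfrac12\Delta V_0+H(x,DV_0)\quad\text{is constant}. \tag{5.1}$$

*As $\rho\downarrow0$, the drift $b_\rho$ converges in $C^1$ to $b_0:=\hat y(x,DV_0)$.*

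The proof is in the Appendix.

**Theorem 10.** *Assume (i)–(iii), with $k=0$ and $l\ge2$. Let $F$ be periodic in $x$, and let $b_0$ be irreducible. Then there is $\rho_0>0$ such that the conclusion of Theorem 6(a) holds for every $\rho\in(0,\rho_0)$.*

*Proof.* By Theorem 8, there is $T$ with $m^-_T(b_0)>1$. By Gronwall's inequality, $m^-_T(b)$ is continuous in $b$ at $b_0$ for the $C^1$ norm. Hence $m^-_T(b_\rho)>e^{\rho T}$ for all small $\rho$. It follows that $\lambda^-(b_\rho)>\rho$. $\square$

For problem (1.1), the criterion can be read directly from the data. The *frequencies* of a smooth periodic function $g(x)=\sum_\nu\hat g(\nu)e^{2\pi i\nu\cdot x}$ are the vectors $\nu\ne0$ with $\hat g(\nu)\ne0$.

**Theorem 11.** *Consider problem (1.1) with $g$ smooth and periodic. The following are equivalent:*

*(a) for every $\rho>0$, every Euler plan at every state is optimal;*

*(b) in some orthonormal coordinates, $g(x)=g_1(x_1)+\dots+g_l(x_l)$;*

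*(c) any two frequencies of $g$ are parallel or orthogonal.*

*If these conditions fail, there is $\rho_0>0$ such that, for every $\rho\in(0,\rho_0)$, every state has a continuum of non-optimal Euler plans with bounded prices.*

*Proof.* Assume (c). Grouping the Fourier series by the mutually orthogonal lines on which the frequencies lie gives (b).

Assume (b). A rotation preserves both the Brownian motion and the cost, so the return is a sum of $l$ one-dimensional returns. Each coordinate of an Euler plan is an Euler plan for its own problem, relative to the common filtration. By Theorem 4 each coordinate is optimal, and (a) follows.

Now suppose (c) fails. Join two frequencies by an edge when they are not orthogonal. Some connected component $\Sigma$ of this graph spans a subspace $E$ of dimension at least two, and all other frequencies lie in $E^\perp$. Thus

$$g(x',x'')=g'(x')+g''(x''),\qquad x'\in E,\quad x''\in E^\perp,$$

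where $g'$ has frequency set $\Sigma$. The group generated by $\Sigma$ is a lattice of full rank in $E$, so $g'$ is periodic on $E$. The problem splits accordingly, and we may use the optimal plan on $E^\perp$. It therefore suffices to treat the case $E=\mathbb R^l$, $g=g'$.

Here $H(x,p)=g(x)+\frac12|p|^2$, and so $Db_0=D^2V_0$. Suppose a subspace $E_1$ is invariant under all these symmetric matrices. Then the mixed second derivatives of $V_0$ between $E_1$ and $E_1^\perp$ vanish. Hence $V_0$ is the sum of a function on $E_1$ and a function on $E_1^\perp$. By (5.1), so is $g$. Each frequency therefore lies in $E_1$ or in $E_1^\perp$.

Since $\Sigma$ is connected and spans $\mathbb R^l$, one of these two subspaces is the whole space. Thus $b_0$ is irreducible. Theorem 10 now gives the last assertion, and with it the failure of (a). $\square$

For $l\ge2$ and a given lattice, condition (c) fails on an open dense set of profit functions. It suffices that the Fourier coefficients be nonzero at two fixed frequencies that are neither parallel nor orthogonal. In this class, therefore, the failure of sufficiency at small discount rates is typical.

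Theorem 6(b) is only local. We do not know whether, for problem (1.1), the inequality $\rho>\lambda^+(b_\rho)$ also excludes non-optimal Euler plans whose prices are far from $DV$.

## 6 Appendix on the Bellman equation

We use the maximum principle and the standard existence theory and interior estimates for semilinear equations with smooth bounded coefficients; see Ladyzhenskaya, Solonnikov and Ural'tseva (1968, Chapters IV and V).

*Proof of Lemma 1.* Multiply $H$ by a smooth, compactly supported function of $p$ that takes values in $[0,1]$ and equals one for $|p|\le K+1$. The product $\tilde H$ is bounded together with its derivatives, and $|D_x\tilde H|\le\rho K$.

Write $U=e^{-\rho(T-t)}\kappa\cdot x+u$. With $\tilde H$ in place of $H$, the equation becomes

$$\partial_tu+\tilde H\big(s,e^{-\rho(T-t)}\kappa+D_xu\big)+\mathcal Au=\rho u,\qquad u(T,\cdot)=0 .$$

It has a smooth solution, bounded together with its derivatives, and $|u|\le\rho^{-1}\sup|\tilde H|$. For a unit vector $e$, the function $w=e\cdot D_xU$ satisfies

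$$\partial_tw+D_p\tilde H\cdot D_xw+\mathcal Aw-\rho w=-e\cdot D_x\tilde H,\qquad |w(T,\cdot)|\le K .$$

The maximum principle gives $|w|\le K$. So $U$ also solves the equation with $H$.

Take $\kappa=0$. By the maximum principle, the solutions with horizons $T<T'$ differ at time $t$ by at most $Ce^{-\rho(T-t)}$. They therefore converge as $T\to\infty$. Interior estimates bound their derivatives uniformly in $T$, and the limit is the function $V$ of part (a).

For general $\kappa$, the difference $u-V$ solves a linear equation with bounded drift, terminal value $-V$, and a source bounded by $Ce^{-\rho(T-t)}$. Comparison with $\pm C(1+T-t)e^{-\rho(T-t)}$ gives (2.2). $\square$

*Proof of Lemma 9.* The value $V=V_\rho$ is periodic, and $|\rho V|\le\sup|H(\cdot,0)|$. In this proof, constants do not depend on $\rho\in(0,1]$.

Differentiate the Bellman equation and take the inner product with $DV$. At a maximum point of $|DV|^2$, this gives

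$$\tfrac12|D^2V|^2\le(D_xH)\cdot DV\le C|DV| .$$

Assumption (ii) implies $H(x,p)\ge c|p|^2-C$. At the same point, the Bellman equation therefore yields

$$c|DV|^2-C\le-\tfrac12\Delta V\le C|DV|^{1/2}.$$

So $DV_\rho$ is bounded uniformly in $\rho$. Elliptic estimates then bound $V_\rho-V_\rho(0)$ in every $C^m$ norm. Each limit point as $\rho\downarrow0$ solves (5.1).

The difference $w$ of two periodic solutions of (5.1) satisfies $\frac12\Delta w+\beta\cdot Dw=\text{constant}$ for some bounded vector field $\beta$. Evaluating at the maximum and the minimum of $w$ shows that the constant is zero. By the strong maximum principle, $w$ is constant. This proves uniqueness, and hence the convergence of $b_\rho$. $\square$
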